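# OPTIMAL CONTROL OF NONLINEAR EVOLUTION SYSTEMS WITH MEMORY IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The existence theory for optimal controls of evolution equations grew out of the methods presented in the books of Lions [20] and Cesari [12]. Its central difficulty is to pass to the limit in a nonlinear equation whose forcing terms converge only weakly. For an m-dissipative operator this is usually done by assuming that the state space has a uniformly convex dual, and Bothe [6] showed that without a geometric hypothesis the passage can fail even in finite dimensions. For equations with memory, compactness of trajectories was studied by Hirano [18], Mitidieri-Vrabie [23] and Vrabie [26].

Avgerinos and Papageorgiou [1] considered the Lagrange problem for
$$\dot x(t)\in Ax(t)+\int_0^tK(t-s)f(s,x(s))u(s)\,ds .$$
They obtained an optimal pair when the dual of the state space is uniformly convex, the resolvent of $A$ is compact, $K$ is of class $C^1$, and the controls lie in a fixed weakly compact set. They asked whether linearity in $u$ could be replaced by a condition like Cesari's property (Q). Later work on control with memory includes Papageorgiou [24], Migórski [22] and Bokalo-Sus [5], in Hilbert spaces or evolution triples. For property (Q) in evolution triples, see Fiacca-Papageorgiou-Papalini [16]. Recent solvability results for inclusions with Volterra terms [19] still use a Hilbert space or a uniformly convex dual, while the general Banach space theory in [7] concerns single valued forcing.

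In this paper we work in an arbitrary separable Banach space. The relevant condition on $A$ turns out to be that its resolvent takes weakly convergent sequences to norm convergent ones. Under this condition we prove the existence of optimal pairs for kernels that need only satisfy an integrability condition in operator norm (Theorem 3.1). The controls may be unbounded and may enter nonlinearly. We assume feasibility, property (Q), a growth condition, and a weak compactness condition which is automatic in reflexive spaces. The theorem contains Theorem 3.1 of [1] and answers the question raised there.

We then prove converses. For each nonzero integrable scalar convolution kernel, the condition on $A$ is necessary if all these problems are to have solutions (Theorem 4.1). If the kernel is a scalar measure, the existence theorem holds in all separable Hilbert spaces exactly when its Fourier transform vanishes at infinity. It holds in all separable reflexive spaces exactly when the measure is absolutely continuous (Theorem 4.2). We do not know of earlier characterizations of either kind.

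Next, for Lipschitz dynamics, state independent control constraints and costs equicontinuous in the state, we obtain a control free relaxed problem with the same value as the original one. This equality needs no compactness of the resolvent. We close with a conservation law and a nonlinear diffusion equation, both in $L^1$.

## 2. Preliminaries

Let $T=[0,b]$, let $X$ and $Z$ be real separable Banach spaces, and let $Y$ be a Polish space. Measurability refers to the Lebesgue σ-field on $T$, the Borel σ-fields on the other spaces, and their products. We write $L^1(X)$ for $L^1(T,X)$ and $\rightharpoonup$ for weak convergence. A map $\Phi$ is *completely continuous* if $y_n\rightharpoonup y$ implies $\Phi y_n\to\Phi y$ in norm.

Let $A$ be m-dissipative in $X$. The following facts can be found in [2], [3], [14] and [7, Section 2.2]. The resolvents $J_\lambda=(I-\lambda A)^{-1}$, $\lambda>0$, are nonexpansive on $X$ and satisfy
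$$J_\lambda y=J_\sigma\big(\tfrac\sigma\lambda y+(1-\tfrac\sigma\lambda)J_\lambda y\big).\tag{2.1}$$
For $x_0\in\overline{D(A)}$ and $g\in L^1(X)$, the problem $\dot x\in Ax+g$, $x(0)=x_0$, has a unique mild solution $\mathcal Sg\in C(T,X)$. Mild solutions can be translated in time and concatenated. If $q\in Ap$, the constant $p$ is a mild solution with forcing $-q$. Two mild solutions $x,\bar x$ with forcings $g,\bar g$ satisfy
$$\|x(t)-\bar x(t)\|\le\|x(s)-\bar x(s)\|+\int_s^t[x-\bar x,\,g-\bar g]\,dr,\qquad s\le t,\tag{2.2}$$
where
$$[p,q]=\lim_{\lambda\downarrow0}\frac{\|p+\lambda q\|-\|p\|}{\lambda}\le\|p+q\|-\|p\|\le\|q\|.$$
Let $S_z(t)p$ denote the solution with constant forcing $z$ and initial value $p$, and put $R_{\lambda,z}p=J_\lambda(p+\lambda z)$. The Crandall-Liggett estimate is
$$\|S_z(t)p-R_{t/j,z}^{\,j}\,p\|\le 2tj^{-1/2}\|q+z\|,\qquad q\in Ap .\tag{2.3}$$

We extend functions in $L^1(X)$ by zero to $\mathbf R$. A set $G\subseteq L^1(X)$ is *equicontinuous in the mean* if
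$$\omega_G(\delta)=\sup_{g\in G}\ \sup_{|r|\le\delta}\int_{\mathbf R}\|g(t+r)-g(t)\|\,dt\to0\quad\text{as }\delta\to0 .$$
In that case $\mathcal SG$ is equicontinuous, because two applications of (2.2) give
$$\|\mathcal Sg(t+\delta)-\mathcal Sg(t)\|\le\|S_0(\delta)x_0-x_0\|+\omega_G(\delta),\qquad g\in G.\tag{2.4}$$

We also use two standard results. Uniformly integrable sets are understood to be bounded.

**(F1)** (Diestel-Ruess-Schachermayer [15].) A uniformly integrable sequence $\{h_n\}$ in $L^1(Z)$ is relatively weakly compact if $\{h_n(t)\}$ is relatively weakly compact for almost every $t$.

**(F2)** ([11, Theorem III.22].) Consider a multifunction from a complete σ-finite measure space to a Polish space, with nonempty values and measurable graph. It has a sequence of measurable selections which is pointwise dense in its values.

## 3. Existence of optimal controls

Fix $x_0\in\overline{D(A)}$ and consider the problem
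$$\left\{\begin{array}{l}J(x,u)=\displaystyle\int_0^bL(t,x(t),u(t))\,dt\to\inf=m,\\[2mm]
\dot x(t)\in Ax(t)+\displaystyle\int_0^tK(t,s)f(s,x(s),u(s))\,ds,\\[2mm]
x(0)=x_0,\qquad u(t)\in U(t,x(t))\ \text{ a.e.}\end{array}\right.\tag{$*$}$$
Write $\mathcal Kh(t)=\int_0^tK(t,s)h(s)\,ds$. A pair $(x,u)$, with $x\in C(T,X)$ and $u:T\to Y$ measurable, is *admissible* if it satisfies the control constraint, $h=f(\cdot,x,u)$ belongs to $L^1(Z)$, and $x=\mathcal S\mathcal Kh$. Let $P(x_0)$ be the set of admissible pairs. The orientor field and its regularization are
$$Q(t,x)=\{(f(t,x,u),\eta)\in Z\times\mathbf R:\ u\in U(t,x),\ \eta\ge L(t,x,u)\},$$
$$\tilde Q(t,x)=\bigcap_{\delta>0}\overline{\operatorname{conv}}\bigcup_{\|y-x\|<\delta}Q(t,y).$$

Our hypotheses follow. Pointwise conditions are required for $t$ outside one null set.

**H(A):** $A$ is m-dissipative and $J_1$ is completely continuous.

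**H(K):** $K:\{0\le s\le t\le b\}\to\mathcal L(Z,X)$ is Bochner measurable for the operator norm, and $\kappa=\operatorname{ess\,sup}_s\int_s^b\|K(t,s)\|\,dt<\infty$.

**H(U):** $U:T\times X\to2^Y$ has measurable graph.

**H(L):** $f:T\times X\times Y\to Z$ and $L:T\times X\times Y\to\mathbf R\cup\{+\infty\}$ are measurable. There is $c\in L^1_+$, and for each $\varepsilon\in(0,1]$ there is $a_\varepsilon\in L^1_+$, such that
$$\|f(t,x,u)\|\le a_\varepsilon(t)+c(t)\|x\|+\varepsilon L(t,x,u),\qquad u\in U(t,x).$$

**H(f):** There are $\ell\in L^1_+$ and a measurable $\tilde f:T\times X\times X\times Y\to Z$ such that, for every $y\in X$,

1. $\|\tilde f(t,y,x,u)-f(t,x,u)\|\le\ell(t)\|x-y\|$ whenever $u\in U(t,x)$;
2. for every $r>0$, the set $\{\tilde f(t,y,x,u):\|x\|\le r,\ u\in U(t,x),\ L(t,x,u)\le r\}$ is relatively weakly compact.

**H(Q):** $Q(t,x)=\tilde Q(t,x)$ for all $x\in X$.

**H$_0$:** Some admissible pair has finite cost.

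Hypothesis H(Q) is Cesari's property (Q), and H(L) is a growth condition of the type used in [12]. Since it gives $L\ge-a_1-c\|x\|$, the cost of an admissible pair is well defined. If $Z$ is reflexive, H(f) follows from H(L) by taking $\tilde f(t,y,x,u)=f(t,x,u)$. In general H(f) allows a weakly compact term together with a Lipschitz one. Hypothesis H(K) covers every convolution kernel in $L^1(T,\mathcal L(Z,X))$.

**Lemma 3.1.** *Under* H(K), *the linear operator $\mathcal K:L^1(Z)\to L^1(X)$ has the following properties:*

(K1) $\int_0^t\|\mathcal Kh\|\le\kappa\int_0^t\|h\|$ *for all $t\in T$;*

(K2) *the image of a uniformly integrable set is equicontinuous in the mean.*

*Proof.* Fubini's theorem gives (K1). Extend $K$ by zero and put $o_r(s)=\int_{\mathbf R}\|K(t+r,s)-K(t,s)\|\,dt$. For almost every $s$ we have $o_r(s)\le2\kappa$ and $o_r(s)\to0$ as $r\to0$. If $\|h\|_\infty\le R$, then
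$$\int_{\mathbf R}\|\mathcal Kh(t+r)-\mathcal Kh(t)\|\,dt\le R\|o_r\|_1\to0 .$$
A uniformly integrable set is uniformly approximated in $L^1(Z)$ by its truncations, so (K1) gives the general case. ∎

The rest of this section uses only (K1) and (K2). The next proposition takes the place of the demiclosedness argument of [1]. Its middle step follows the principle, due to Brézis-Pazy [9], that convergence of resolvents implies convergence of semigroups.

**Proposition 3.1.** *Assume* H(A). *If $g_n\rightharpoonup g$ in $L^1(X)$ and $\{g_n\}$ is equicontinuous in the mean, then $\mathcal Sg_n\to\mathcal Sg$ in $C(T,X)$.*

*Proof.* Suppose that $J_\sigma$ is completely continuous, $\lambda>\sigma/2$, and $y_n\rightharpoonup y$. By (2.1),
$$\big(1-|1-\tfrac\sigma\lambda|\big)\|J_\lambda y_n-J_\lambda y\|\le\big\|J_\sigma\big(\tfrac\sigma\lambda y_n+(1-\tfrac\sigma\lambda)J_\lambda y\big)-J_\lambda y\big\|\to0 .$$
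Starting from $\sigma=1$ and iterating, we see that every $J_\lambda$ is completely continuous.

Now let $z_n\rightharpoonup z$. By induction on $j$, $R^j_{\lambda,z_n}p\to R^j_{\lambda,z}p$. Since $\{z_n\}$ is bounded, (2.3) gives $S_{z_n}(t)p\to S_z(t)p$ for $p\in D(A)$. All these maps are nonexpansive, and therefore
$$S_{z_n}(t)p_n\to S_z(t)p\quad\text{whenever }p_n\to p\text{ in }\overline{D(A)}.\tag{3.1}$$

Divide $T$ into $N$ intervals of length $\tau=b/N$, and let $E_N$ replace a function by its average on each interval. The averages of $g_n$ converge weakly to those of $g$. Applying (3.1) on successive intervals, we get $\mathcal SE_Ng_n(t)\to\mathcal SE_Ng(t)$ for every $t$. For $v$ in $G=\{g_n\}\cup\{g\}$,
$$\|\mathcal Sv-\mathcal SE_Nv\|_\infty\le\|v-E_Nv\|_1\le\frac1\tau\int_{-\tau}^{\tau}\int_{\mathbf R}\|v(t+r)-v(t)\|\,dt\,dr\le2\omega_G(\tau).$$
Letting $N\to\infty$ shows that $\mathcal Sg_n\to\mathcal Sg$ pointwise. By (2.4) the convergence is uniform. ∎

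**Proposition 3.2.** *Assume* H(A), H(K), H(U), H(L) *and* H(f). *Let $(x_n,u_n)\in P(x_0)$ satisfy $\sup_nJ(x_n,u_n)<\infty$. Then there are $h\in L^1(Z)$ and $\eta\in L^1(\mathbf R)$ such that a subsequence of $\{x_n\}$ converges uniformly to $x=\mathcal S\mathcal Kh$, and*
$$(h(t),\eta(t))\in\tilde Q(t,x(t))\ \text{ a.e.},\qquad\int_0^b\eta\le\liminf_nJ(x_n,u_n).$$

*Proof.* Put $h_n=f(\cdot,x_n,u_n)$ and $\eta_n=L(\cdot,x_n,u_n)$.

*Step 1: bounds.* The lower bound for $L$ gives
$$\|\eta_n\|_1\le J(x_n,u_n)+2\|a_1\|_1+2\|c\|_1\|x_n\|_\infty .$$
By (2.2), (K1), H(L) and Gronwall's inequality,
$$\|x_n\|_\infty\le e^{\kappa\|c\|_1}\big(\|\mathcal S0\|_\infty+\kappa\|a_\varepsilon\|_1+\kappa\varepsilon\|\eta_n\|_1\big).$$
Taking $\varepsilon$ small, we find $M$ with $\|x_n\|_\infty\le M$ and $\|\eta_n\|_1\le M$ for all $n$. For every measurable $E\subseteq T$ and every $\varepsilon\in(0,1]$,
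$$\int_E\|h_n\|\le\int_E(a_\varepsilon+Mc)+\varepsilon M .$$
Hence $\{h_n\}$ is uniformly integrable. Passing to a subsequence, we may assume that the costs converge to their lower limit.

*Step 2: compactness.* Fix $y\in C(T,X)$ and put $h_n^y=\tilde f(\cdot,y,x_n,u_n)$. By H(f)(1) this sequence is uniformly integrable. For $r\ge M$, the functions $h_n^y\mathbf 1_{\{\eta_n\le r\}}$ form a relatively weakly compact set, by H(f)(2) and (F1). The set $\{\eta_n>r\}$ has measure at most $M/r$, so these functions approach $h_n^y$ in $L^1(Z)$ as $r\to\infty$, uniformly in $n$. A set that can be uniformly approximated by relatively weakly compact sets is relatively weakly compact (Grothendieck's lemma). Thus $\{h_n^y\}$ is relatively weakly compact. By Lemma 3.1 and Proposition 3.1, $\{\mathcal S\mathcal Kh_n^y\}$ is relatively compact in $C(T,X)$.

We continue with a covering argument of Darbo type. Give $C(T,X)$ the equivalent norm
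$$\|y\|_0=\sup_{t\in T}\exp\Big(-2\kappa\int_0^t\ell\Big)\|y(t)\|.\tag{3.2}$$
From (2.2), (K1) and H(f)(1),
$$\|x_n-\mathcal S\mathcal Kh_n^y\|_0\le\tfrac12\|x_n-y\|_0 .$$
Suppose that finitely many balls of radius $\rho$ cover $\{x_n\}$. Taking their centers for $y$, we see that $\{x_n\}$ lies within $\rho/2$ of a compact set. So finitely many balls of radius $2\rho/3$ also cover it. By iteration, the bounded set $\{x_n\}$ is totally bounded.

Along a subsequence, $x_n\to x$ uniformly. Then $\|h_n-h_n^x\|_1\to0$, so along a further subsequence $h_n\rightharpoonup h$. Proposition 3.1 gives $x=\mathcal S\mathcal Kh$.

*Step 3: lower closure.* This step is the classical one [12]. By Mazur's lemma there are convex combinations $(\bar h_n,\bar\eta_n)$ of the pairs $(h_j,\eta_j)$, $j\ge n$, with $\bar h_n\to h$ almost everywhere. Put $\eta=\liminf\bar\eta_n$. As $\bar\eta_n\ge-a_1-Mc$, Fatou's lemma shows that $\eta$ is integrable and $\int\eta\le\lim J(x_n,u_n)$.

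For almost every $t$, the point $(h(t),\eta(t))$ is a cluster point of the sequence $(\bar h_n(t),\bar\eta_n(t))$. For each $\delta>0$, this sequence eventually lies in the convex hull of $\bigcup_{\|y-x(t)\|<\delta}Q(t,y)$. Hence $(h(t),\eta(t))\in\tilde Q(t,x(t))$. ∎

**Theorem 3.1.** *Under* H(A), H(K), H(U), H(L), H(f), H(Q) *and* H$_0$, *the value $m$ is finite and is attained by an admissible pair.*

*Proof.* Apply Proposition 3.2 to a minimizing sequence. By H(Q), the set
$$\Gamma(t)=\{u\in U(t,x(t)):\ f(t,x(t),u)=h(t),\ L(t,x(t),u)\le\eta(t)\}$$
is nonempty for almost every $t$. Its graph is measurable, so (F2) provides a measurable selection $u$. Then $(x,u)\in P(x_0)$ and $-\infty<J(x,u)\le\int\eta\le m$. ∎

The following form of a familiar criterion reduces H(Q) to convexity.

**Lemma 3.2.** *Assume* H(L). *Suppose that for almost every $t$ the sets $Q(t,x)$ are convex and satisfy:*

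(C) *if $x_n\to x$, $(v_n,\eta_n)\in Q(t,x_n)$ and $\eta_n\to\eta\in\mathbf R$, then a subsequence of $\{v_n\}$ converges weakly to some $v$ with $(v,\eta)\in Q(t,x)$.*

*Then* H(Q) *holds.*

*Proof.* Let $(\bar v,\bar\eta)\in\tilde Q(t,x)$ and $z^*\in Z^*$, and put $\gamma=\langle z^*,\bar v\rangle-\bar\eta$. There are $x_n\to x$ and $(v_n,\eta_n)\in Q(t,x_n)$ with $\langle z^*,v_n\rangle-\eta_n\ge\gamma-1/n$. Hypothesis H(L), with $\varepsilon\|z^*\|\le1/2$, shows that $\{\eta_n\}$ is bounded. By (C), some $(v,\eta)\in Q(t,x)$ satisfies $\langle z^*,v\rangle-\eta\ge\gamma$.

In particular $Q(t,x)$ is nonempty. It is closed by (C), and $\eta$ is bounded below on it. So it is the epigraph of a proper, convex, lower semicontinuous function $\varphi$. We have shown that $\varphi^*(z^*)\ge\langle z^*,\bar v\rangle-\bar\eta$ for every $z^*$. Hence $\bar\eta\ge\varphi^{**}(\bar v)=\varphi(\bar v)$. ∎

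REMARKS. (1) Theorem 3.1 contains Theorem 3.1 of [1]. If $X^*$ is uniformly convex, the graph of $A$ is sequentially strongly-weakly closed [2], so a compact $J_1$ is completely continuous. The growth conditions of [1] imply H(L), and H(f) follows from reflexivity. Linearity of the dynamics in $u$, with convexity of $U$ and $L$, makes $Q$ convex. The weak compactness and continuity assumptions of [1] give (C). Finally, if $x_0\in D(A)$ and $K$ is a $C^1$ convolution kernel, then $\mathcal Kh\in W^{1,1}(T,X)$, so mild solutions are the strong solutions used there [2].

(2) Hypothesis H(f) cannot be omitted. Take $X=Y=Z=\ell^1$, $A=0$, $f=u$, and let $U$ be the closed unit ball. Let $L$ be a continuous linear functional of $u$ which does not attain its norm. All the other hypotheses hold, H(A) by Schur's theorem, and there is no optimal pair.

## 4. Necessity of the hypotheses on the operator and the kernel

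In this section $Z=X$. We call $(*)$ a *simple problem* if:

- $Y=X$, $f(t,x,u)=u$, and $U$ is a fixed nonempty, convex, weakly compact set $W$;
- $L$ is finite, nonnegative, continuous and convex in $u$;
- $L$ remains continuous on $T\times X\times W$ when $W$ carries the weak topology.

Simple problems satisfy H(U), H(L), H(f) and H$_0$. They satisfy H(Q) by Lemma 3.2.

**Lemma 4.1.** *Let $A$ be m-dissipative and let $\mathcal K$ be a bounded linear operator on $L^1(X)$. Let $h_n,h$ be continuous functions with values in a convex weakly compact set $W$, with $h_n(t)\rightharpoonup h(t)$ for all $t$. Suppose that for some $\varepsilon>0$ and some nondegenerate interval $\Delta\subseteq T$,*
$$\|\mathcal S\mathcal Kh_n(t)-\mathcal S\mathcal Kh(t)\|\ge\varepsilon\qquad(t\in\Delta,\ n\ge1).$$
*Then some simple problem has no optimal pair.*

*Proof.* Choose unit functionals $x_j^*$ which separate the points of $X$, and a continuous $\chi\ge0$, not identically zero, which vanishes outside $\Delta$. With $\bar x=\mathcal S\mathcal Kh$, put
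$$L(t,x,u)=\chi(t)\big(\varepsilon-\|x-\bar x(t)\|\big)^++\sum_{j\ge1}2^{-j}|\langle x_j^*,u-h(t)\rangle| .$$
This defines a simple problem. The costs of the controls $h_n$ tend to zero, so $m=0$. A pair of zero cost would have $u=h$ and hence $x=\bar x$. But that pair has cost $\varepsilon\int\chi>0$. ∎

**Theorem 4.1.** *Let $A$ be m-dissipative, let $x_0\in\overline{D(A)}$, and let $K(t,s)=k(t-s)I$ with $0\ne k\in L^1(0,b)$. The following are equivalent:*

(a) *$J_1$ is completely continuous;*

(b) *every problem $(*)$ satisfying* H(U), H(L), H(f), H(Q) *and* H$_0$ *has an optimal pair;*

(c) *every simple problem has an optimal pair.*

*Proof.* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is clear. Assume (c). We fix $y\in X$ and $z_n\rightharpoonup0$, and prove that $J_1(y+z_n)\to J_1y$.

*Step 1.* Let $\mathcal D$ be the set of $(g,\vartheta)\in L^1(X)\times L^1(\mathbf R)$ such that $\mathcal S(g+\vartheta z_n)\to\mathcal Sg$ uniformly. It is closed, by (2.2).

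We claim that $(k*h,k*\theta)\in\mathcal D$ for all $h\in C(T,X)$ and $\theta\in C(T)$. By Krein's theorem, $h$ and the functions $h_n=h+\theta z_n$ take values in one convex weakly compact set. Their trajectories are equicontinuous, by (K2) and (2.4). If these did not converge uniformly to $\mathcal S\mathcal Kh$, a subsequence would satisfy the hypothesis of Lemma 4.1, contrary to (c). This proves the claim.

Let $\alpha<b$ be the least point of the support of $k$. Titchmarsh's theorem [25] states that if $\psi\in L^1(0,b)$ and $k*\psi=0$ a.e. on $(0,b)$, then $\psi=0$ a.e. on $(0,b-\alpha)$. If $\varphi\in L^\infty(T)$ annihilates every $k*\theta$, the theorem applies to $\psi(r)=\varphi(b-r)$ and gives $\varphi=0$ on $(\alpha,b)$. By the Hahn-Banach theorem, the functions $k*\theta$ approximate every integrable scalar function vanishing on $(0,\alpha)$. Multiplying by vectors and taking finite sums gives the same statement in $L^1(X)$. Therefore $\mathcal D$ contains every pair that vanishes on $(0,\alpha)$.

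*Step 2.* Put $p=J_1y$ and $q=p-y\in Ap$. Fix $\beta\in(\alpha,b)$, and let
$$\tau=b-\beta,\qquad w_n(t)=S_{z_n-q}(t)p,\qquad e_n=\max_{0\le t\le\tau}\|w_n(t)-p\| .$$
We show that $e_n\to0$. For $N>0$, the contraction principle gives a mild solution on $[\alpha,\beta]$ of
$$\dot\xi\in A\xi-q-N(\xi-p),\qquad\xi(\alpha)=S_0(\alpha)x_0 .$$
Comparison with the constant solution $p$ in (2.2) gives
$$\|\xi(t)-p\|\le\|\xi(s)-p\|-N\int_s^t\|\xi-p\| .$$
Thus $\|\xi-p\|$ is nonincreasing, and
$$\delta_N:=\|\xi(\beta)-p\|\le\frac{\|S_0(\alpha)x_0-p\|}{1+N(\beta-\alpha)} .$$
Let $g$ equal $0$ on $[0,\alpha)$, $-q-N(\xi-p)$ on $[\alpha,\beta)$, and $-q$ on $[\beta,b]$. Let $\vartheta=\mathbf 1_{[\beta,b]}$. For $0\le t\le\tau$, (2.2) yields
$$\|\mathcal S(g+\vartheta z_n)(\beta+t)-w_n(t)\|\le\delta_N,\qquad\|\mathcal Sg(\beta+t)-p\|\le\delta_N .$$
Since $(g,\vartheta)\in\mathcal D$, we get $\limsup e_n\le2\delta_N$. Now let $N\to\infty$.

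*Step 3.* We finish with a variant of an inequality of Brézis [8]. Put $p_n=J_1(y+z_n)$. The constant $p_n$ is a solution with forcing $y+z_n-p_n$. Comparing $w_n$ with it,
$$\|w_n(\tau)-p_n\|-\|p-p_n\|\le\int_0^\tau[w_n-p_n,\,p_n-p]\le\int_0^\tau\big(\|w_n-p\|-\|w_n-p_n\|\big).$$
The left side is at least $-e_n$. The right side is at most $\tau(2e_n-\|p_n-p\|)$. Hence $\|p_n-p\|\le(2+1/\tau)e_n\to0$. ∎

REMARK. Outside the class of spaces treated in [1], a compact resolvent is not enough, even if $X$ is isomorphic to a Hilbert space. Give $X=\mathbf R\times\ell^2$ the norm $|a|+\|v\|_2$, and on $D(A)=\mathbf R\times\{0\}$ let
$$A(a,0)=\{(\|v\|_2,-v):v\in\ell^2\}.$$
Then $J_\lambda(a,v)=(a+\|v\|_2,0)$ for all $\lambda>0$. This map is nonexpansive and compact, so $A$ is m-dissipative with compact resolvent. For orthonormal $v_n$ we have $J_1(0,v_n)=(1,0)$, whereas $J_1(0,0)=0$. By Theorem 4.1, some simple problem has no solution, already for $k\equiv1$. Compare Bothe's example for equations without memory [6].

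We turn to the kernel. For a finite signed Borel measure $\mu$ on $[0,b)$, put
$$\mathcal K_\mu h(t)=\int_{[0,t]}h(t-r)\,\mu(dr),\qquad\hat\mu(\xi)=\int e^{-i\xi r}\mu(dr).$$
Call $\mu$ *good* for a class of spaces if the conclusion of Theorem 3.1 holds, with $\mathcal K_\mu$ in place of $\mathcal K$, for every $X$ in the class and all data satisfying the hypotheses other than H(K).

**Theorem 4.2.** (a) *$\mu$ is good for separable Hilbert spaces if and only if $\hat\mu(\xi)\to0$ as $|\xi|\to\infty$.*

(b) *$\mu$ is good for separable reflexive spaces if and only if it is absolutely continuous. It is then good for all separable Banach spaces.*

*In both cases, failure occurs for a simple problem in which $A$ has compact resolvent and generates a group of linear isometries.*

*Proof.* *Sufficiency.* An absolutely continuous measure is covered by H(K). In case (a), property (K1) holds with $\kappa=\|\mu\|$, the total variation. If $X$ is a Hilbert space and $\|h\|_\infty\le R$, the Cauchy-Schwarz inequality and Plancherel's theorem give
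$$\int_{\mathbf R}\|\mathcal K_\mu h(t+r)-\mathcal K_\mu h(t)\|\,dt\le2|r|R\|\mu\|+bR\sup_\xi|(e^{ir\xi}-1)\hat\mu(\xi)| .$$
The first term accounts for the endpoints of $T$. The right side tends to zero with $r$ when $\hat\mu$ vanishes at infinity. Truncation gives (K2), and the proof of Theorem 3.1 applies.

*Necessity.* Put $\nu(dr)=(b-r)\mu(dr)$. In each case we shall find $\varepsilon>0$, finite dimensional spaces $X_n$, isometry groups $e^{tA_n}$ on them, and $p_n\in X_n$, such that
$$\|(I-A_n)^{-1}\|\to0,\qquad\|p_n\|\le1,\qquad\Big\|\int e^{-rA_n}p_n\,\nu(dr)\Big\|\ge2\varepsilon .\tag{4.1}$$

Granting this, let $X$ be the $\ell^2$-sum of the $X_n$, which is separable and reflexive. Let $A$ generate the direct sum of the groups. Its resolvent is a norm limit of finite rank operators, so it is compact and H(A) holds. Take $x_0=0$ and $h_n(t)=e^{tA}p_n$. These functions take values in the unit ball, and $h_n(t)\rightharpoonup0$. By variation of constants,
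$$\mathcal S\mathcal K_\mu h_n(t)=e^{tA}\int(t-r)^+e^{-rA}p_n\,\mu(dr).$$
The norm of this vector is at least $2\varepsilon-(b-t)\|\mu\|$. So Lemma 4.1 applies, with $h=0$ and an interval ending at $b$.

It remains to obtain (4.1). Suppose first that $\hat\mu$ does not vanish at infinity. Then neither does $\hat\nu$. Indeed, trigonometric polynomials are dense in $L^1(|\nu|)$, so $\mu$ is a limit in total variation of measures whose transforms are finite linear combinations of translates of $\hat\nu$. Choose $|\xi_n|\to\infty$ with $|\hat\nu(\xi_n)|\ge2\varepsilon>0$. Take $X_n=\mathbf C$ as a real Hilbert space, $A_n=i\xi_n$ and $p_n=1$. Then (4.1) holds and $X$ is a Hilbert space.

Suppose next that $\mu$ is not absolutely continuous, so that the singular part $\nu_s$ of $\nu$ is nonzero. Identify $[0,b)$ with the circle $\mathbf R/b\mathbf Z$. Let $C_n$ be the space of real continuous functions on the circle whose Fourier coefficients of order $|j|\le n$ vanish, with the supremum norm. A norm preserving extension of the functional $p\mapsto\int p\,d\nu$ from $C_n$ to all continuous functions differs from $\nu$ by a measure with trigonometric polynomial density. Hence the norm of this functional on $C_n$ is at least $\|\nu_s\|$. Taking Fejér means, we find a trigonometric polynomial $p_n\in C_n$ with
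$$\|p_n\|_\infty\le1,\qquad\int p_n\,d\nu\ge\tfrac12\|\nu_s\| .$$

Let $X_n$ consist of the trigonometric polynomials in $C_n$ of degree at most that of $p_n$, and let $A_np=-p'$. Then $e^{-rA_n}p=p(\cdot+r)$, and evaluation at $0$ gives the last inequality of (4.1) with $\varepsilon=\|\nu_s\|/4$. Let $F_n$ be the Fejér kernel of degree $n$, normalized to have integral one. For $p\in X_n$ we have $F_n*p=0$, so
$$\|p\|_\infty=\|p-F_n*p\|_\infty\le\gamma_n\|p'\|_\infty,\qquad\gamma_n=\int_{-b/2}^{b/2}|r|F_n(r)\,dr\to0 .$$
Thus $\|(I-A_n)p\|_\infty\ge(\gamma_n^{-1}-1)\|p\|_\infty$, which completes (4.1). ∎

REMARKS. (1) The conditions in (a) and (b) differ, since some singular measures have transforms vanishing at infinity [21]. For the class of separable spaces with uniformly convex dual, absolute continuity is sufficient and decay of $\hat\mu$ is necessary. We have not determined the exact condition for that class.

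(2) Operator norm measurability in H(K) cannot be replaced by strong continuity. In the Hilbert space construction take $\xi_n=n$ and $K(t,s)=e^{(t-s)A}$. Then $\mathcal S\mathcal Kh_n(t)=\frac12t^2e^{tA}p_n$, and Lemma 4.1 applies.

## 5. Relaxed problem

We now drop H(Q). In [1] the memory was regarded as an obstacle to a relaxed problem in which no controls appear. Such a problem is obtained by convexifying before $\mathcal K$ is applied:
$$\left\{\begin{array}{l}\displaystyle\int_0^b\eta(t)\,dt\to\inf=m_r,\qquad(h,\eta)\in L^1(Z\times\mathbf R),\\[2mm]
x=\mathcal S\mathcal Kh,\qquad(h(t),\eta(t))\in\overline{\operatorname{conv}}\,Q(t,x(t))\ \text{ a.e.}\end{array}\right.\tag{$*_r$}$$
Clearly $m_r\le m$. For the reverse inequality we use one more hypothesis.

**H(R):** $U(t,x)=U(t)$, $L$ is finite, and

1. there is $\ell_1\in L^1_+$ with $\|f(t,x,u)-f(t,y,u)\|\le\ell_1(t)\|x-y\|$ for $u\in U(t)$;
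2. the family $\{L(t,\cdot,u):u\in U(t)\}$ is equicontinuous at each point of $X$;
3. for each $r>0$ there is $d_r\in L^1_+$ with $|L(t,x,u)-L(t,y,u)|\le d_r(t)$ for $\|x\|,\|y\|\le r$ and $u\in U(t)$.

The proof below combines the approximation of selections in Hiai-Umegaki [17] with the classical chattering construction [27]. The memory turns the weak convergence produced by chattering into norm convergence.

**Theorem 5.1.** *Let $A$ be any m-dissipative operator, and assume* H(K), H(U), H(L), H(R) *and* H$_0$. *For every feasible triple $(x,h,\eta)$ of $(*_r)$ there are $(x_n,u_n)\in P(x_0)$ with*
$$x_n\to x\ \text{ in }C(T,X),\qquad\limsup_nJ(x_n,u_n)\le\int_0^b\eta .$$
*In particular $m=m_r$. If* H(A) *and* H(f) *also hold, then $(*_r)$ has a solution.*

*Proof.* Give $Z\times\mathbf R$ the sum norm. Let $v_0$ be the control of an admissible pair of finite cost. By H(R), the function $w_0=(f(\cdot,x,v_0),L(\cdot,x,v_0))$ is integrable. Apply (F2) to
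$$t\mapsto\{(v,f(t,x(t),v),\zeta):\ v\in U(t),\ \zeta\ge L(t,x(t),v)\}.$$
We obtain selections $(v_i,w_i)$, with $w_i=(h_i,\eta_i)$, such that $\{w_i(t)\}$ is dense in $Q(t,x(t))$. We may assume that every $w_i$ is integrable. To arrange this, for each integer $j$ replace $(v_i,w_i)$ by $(v_0,w_0)$ on $\{\|w_i\|>j\}$, and relabel the resulting family.

Enumerate the rational convex combinations of the $w_i$. The distance from $(h(t),\eta(t))$ to the first $N$ of them decreases to zero almost everywhere and has an integrable majorant. So for $\varepsilon>0$ there are finitely many measurable $\theta_i\ge0$ with
$$\sum_i\theta_i=1,\qquad\Big\|(h,\eta)-\sum_i\theta_iw_i\Big\|_1<\varepsilon .$$
Divide $T$ into $n$ equal intervals, and divide each such interval $\Delta$ into pieces of lengths $\int_\Delta\theta_i$. Let $T_{i,n}$ be the union of the $i$-th pieces. Then $\mathbf 1_{T_{i,n}}\to\theta_i$ weak\* in $L^\infty(T)$.

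The map $s\mapsto K(\cdot,s)h_i(s)$ is Bochner integrable with values in $L^1(X)$. Approximating it by simple functions, we see that
$$\mathcal K\big((\mathbf 1_{T_{i,n}}-\theta_i)h_i\big)=\int_0^b(\mathbf 1_{T_{i,n}}-\theta_i)(s)\,K(\cdot,s)h_i(s)\,ds\to0$$
in the norm of $L^1(X)$. For large $n$, the control $u^\varepsilon$ equal to $v_i$ on $T_{i,n}$ therefore satisfies
$$\|\mathcal Kf(\cdot,x,u^\varepsilon)-\mathcal Kh\|_1\le(\kappa+1)\varepsilon,\qquad\int_0^bL(t,x,u^\varepsilon)\,dt\le\int_0^b\eta+2\varepsilon .$$

Use the norm (3.2) with $\ell_1$ in place of $\ell$. The map $y\mapsto\mathcal S\mathcal Kf(\cdot,y,u^\varepsilon)$ is a contraction with constant $1/2$, and it moves $x$ by at most $(\kappa+1)\varepsilon$. Its fixed point $x^\varepsilon$ satisfies $\|x^\varepsilon-x\|_0\le2(\kappa+1)\varepsilon$, and $(x^\varepsilon,u^\varepsilon)\in P(x_0)$. Let $\varepsilon\to0$ along a sequence. By H(R)(2), H(R)(3) and dominated convergence,
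$$\int_0^b|L(t,x^\varepsilon,u^\varepsilon)-L(t,x,u^\varepsilon)|\,dt\to0 .$$
This proves the first assertion and the equality $m=m_r$.

Finally, H(R) shows that $Q(t,y)$ lies in any given $\varepsilon$-neighborhood of $Q(t,x)$ when $y$ is close enough to $x$. Hence $\tilde Q=\overline{\operatorname{conv}}\,Q$. Under H(A) and H(f), Proposition 3.2 applied to a minimizing sequence of $(*)$ gives a feasible triple of cost at most $m=m_r$. ∎

REMARK. Taking $L=0$, we obtain the density assertion of [1, Theorem 5.1] without uniform convexity of the dual, compactness of the resolvent, or smoothness of the kernel. For related density results without memory, see [4].

## 6. Examples

Let $V\subseteq\mathbf R^d$ be open, $X=Z=L^1(V)$, $k\in L^1(0,b)$, and let $C$ be a compact metric space. We consider
$$\left\{\begin{array}{l}\displaystyle\int_0^b\!\!\int_VG(z,x(t,z),u(t,z))\,dz\,dt\to\inf,\\[2mm]
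\partial_tx\in Ax+\displaystyle\int_0^tk(t-s)F(z,x(s,z),u(s,z))\,ds,\\[2mm]
x(0)=x_0\in\overline{D(A)},\qquad u(t,z)\in C .\end{array}\right.\tag{$**$}$$

**H(F):** $F,G:V\times\mathbf R\times C\to\mathbf R$ are measurable in the first variable and jointly continuous in the other two. Moreover $G\ge0$, $|F(z,r,w)|\le a(z)+c|r|$ with $a\in L^1(V)$ and $c\ge0$, and the sets
$$q(z,r)=\{(F(z,r,w),\eta):w\in C,\ \eta\ge G(z,r,w)\}$$
are convex.

The convexity holds, for instance, if $C$ is connected and $G=G_0(z,r)+F^2$, however $F$ depends on $w$.

Let $U\equiv Y$ be the space of classes of measurable maps $V\to C$, with local convergence in measure. This space is Polish. The map $f(x,u)=F(\cdot,x,u)$ is continuous, and $L(x,u)=\int_VG(\cdot,x,u)$ is lower semicontinuous. Thus H(U) and H(L) hold. For H(f), let $\tilde f(y,x,u)$ be the pointwise truncation of $f(x,u)$ at the levels $\pm(a+c|y|)$. Then $|\tilde f-f|\le c|x-y|$, and order intervals of $L^1(V)$ are weakly compact.

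The sets $Q(x)$ are convex, by H(F) and (F2) applied on $V$. To verify (C), let $x_n\to x$, $v_n=f(x_n,u_n)$ and $L(x_n,u_n)\le\eta_n\to\eta$. Along a subsequence, $x_n$ converges almost everywhere under an integrable majorant, and $v_n\rightharpoonup v$. Since $C$ is compact, the distance from $(v_n(z),G(z,x_n(z),u_n(z)))$ to the closed convex set $q(z,x(z))$ tends to zero. Step 3 of Proposition 3.2, carried out on $V$, gives $\gamma$ with $\int_V\gamma\le\eta$ and $(v,\gamma)\in q(\cdot,x)$ almost everywhere. By (F2), $(v,\eta)\in Q(x)$. So H(Q) holds, and only H(A) remains to be checked.

**Lemma 6.1.** *Let $A$ be m-dissipative in $L^1(V)$, with $J_1$ order preserving. Suppose that whenever $y_n\rightharpoonup y$ and $|y_n|\le w$ for some $w\in L^1\cap L^\infty$, a subsequence of $\{J_1y_n\}$ converges almost everywhere to $J_1y$. Then* H(A) *holds.*

*Proof.* For such sequences $J_1(-w)\le J_1y_n\le J_1w$, so convergence almost everywhere implies convergence in norm. Now let $y_n\rightharpoonup y$ be arbitrary and $\varepsilon>0$. By the Dunford-Pettis theorem there is $w\in L^1\cap L^\infty$ such that the truncations $y_n'$ of $y_n$ at $\pm w$ satisfy $\|y_n-y_n'\|_1\le\varepsilon$. Every subsequence has a further subsequence with $y_n'\rightharpoonup y'$ and $J_1y_n'\to J_1y'$. Since $\|y-y'\|_1\le\varepsilon$, along it $\limsup\|J_1y_n-J_1y\|_1\le2\varepsilon$. ∎

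EXAMPLE 1. *A hyperbolic conservation law.* Let $V=\mathbf R$, and let $\phi\in C^1(\mathbf R)$ satisfy $\phi(0)=0$ and be constant on no interval. This includes Burgers' equation. Crandall [13] constructed an m-dissipative realization of $Ax=-\partial_z\phi(x)$ in $L^1(\mathbf R)$ with order preserving resolvent. For $y\in L^1\cap L^\infty$, the function $x=J_1y$ satisfies $\|x\|_\infty\le\|y\|_\infty$. It is the only element of $L^1\cap L^\infty$ such that, in the sense of distributions,
$$\partial_z\psi_\sigma(x)\le\operatorname{sgn}(x-\sigma)(y-x)\quad\text{for all }\sigma\in\mathbf R.\tag{6.1}$$
Here $\psi_\sigma(r)=\operatorname{sgn}(r-\sigma)(\phi(r)-\phi(\sigma))$ and $\operatorname{sgn}0=0$.

Let $y_n$ be as in Lemma 6.1, $M=\|w\|_\infty$, and $x_n=J_1y_n$. By (6.1), the functions $\psi_\sigma(x_n(z))-2Mz$ have nonincreasing representatives. They are locally bounded, uniformly in $n$. By Helly's theorem there is a subsequence along which $\psi_\sigma(x_n)$ converges almost everywhere for every rational $\sigma$.

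The continuous functions $\psi_\sigma$, $\sigma\in\mathbf Q$, separate points. Indeed, if $r<r'$ and $\psi_\sigma(r)=\psi_\sigma(r')$ for all rational $\sigma\in(r,r')$, then $\phi$ is constant on $(r,r')$. Therefore $x_n$ converges almost everywhere to some $x\in L^1\cap L^\infty$, and the convergence is dominated.

If $\{x=\sigma\}$ is a null set, then $\operatorname{sgn}(x_n-\sigma)\to\operatorname{sgn}(x-\sigma)$ almost everywhere, and we can pass to the limit in (6.1). For the countably many other values of $\sigma$, we approach $\sigma$ from above and from below and average the two limiting inequalities. Hence $x=J_1y$, and H(A) holds.

EXAMPLE 2. *A nonlinear diffusion equation.* Let $V$ be bounded with smooth boundary, and let $\phi$ be continuous and strictly increasing, with $\phi(0)=0$. Put
$$Ax=\Delta\phi(x),\qquad D(A)=\{x\in L^1:\ \phi(x)\in W_0^{1,1},\ \Delta\phi(x)\in L^1\}.$$
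By Brézis-Strauss [10], $A$ is m-dissipative with order preserving resolvent. The inverse $\mathcal G$ of the Dirichlet operator $-\Delta$ is bounded from $L^1$ to $W_0^{1,1}$, and hence compact on $L^1$.

For $y_n$ as in Lemma 6.1 and $x_n=J_1y_n$, we have $\phi(x_n)=\mathcal G(y_n-x_n)$. So $\phi(x_n)$ converges almost everywhere along a subsequence. As $\phi$ is strictly increasing and $\{x_n\}$ is dominated, $x_n$ converges almost everywhere and in $L^1$ to some $x$. Then $\phi(x)=\mathcal G(y-x)$, which means that $x=J_1y$. So H(A) holds.

In this example the resolvent need not be compact. Let $d\ge3$, $0\in V$, and $\phi(r)=|r|^{\gamma}\operatorname{sgn}r$ with $0<\gamma\le(d-2)/d$. For a nonzero test function $\zeta\ge0$ and large $n$, put $x_n(z)=n^d\zeta(nz)^{1/\gamma}$. Then $\|x_n\|_1$ is constant and $\|Ax_n\|_1=n^{d\gamma+2-d}\|\Delta\zeta\|_1$ is bounded, but $\{x_n\}$ has no convergent subsequence in $L^1$. Together with the remark after Theorem 4.1, this shows that in general Banach spaces compactness of the resolvent is neither necessary nor sufficient for the existence theorem.

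Theorem 3.1 now gives the following result.

**Theorem 6.1.** *Let $A$ be the operator of Example 1 or Example 2, let $k\in L^1(0,b)$, and assume* H(F). *If $(**)$ has an admissible pair of finite cost, then it has an optimal pair, with a mild trajectory $x\in C(T,L^1(V))$.*

## References

[1] E.P. Avgerinos and N.S. Papageorgiou: *Optimal control and relaxation for a class of nonlinear distributed parameter systems,* Osaka J. Math. **27** (1990), 745–767.

[2] V. Barbu: Nonlinear Semigroups and Differential Equations in Banach Spaces, Noordhoff, Leyden, 1976.

[3] P. Bénilan: *Solutions intégrales d'équations d'évolution dans un espace de Banach,* C.R. Acad. Sci. Paris **274** (1972), 47–50.

[4] S. Bilal, O. Cârjă, T. Donchev, N. Javaid and A.I. Lazu: *Relaxation of nonlocal m-dissipative differential inclusions,* An. Şt. Univ. Ovidius Constanţa **27** (3) (2019), 45–63.

[5] M. Bokalo and O. Sus: *Optimal control problems for evolutionary variational inequalities with Volterra type operators,* arXiv:2105.08249.

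[6] D. Bothe: *Multivalued perturbations of m-accretive differential inclusions,* Israel J. Math. **108** (1998), 109–138.

[7] D. Bothe: *Existence and qualitative theory for nonlinear accretive evolutions with Carathéodory forcing,* arXiv:2608.18338.

[8] H. Brézis: *New results concerning monotone operators and nonlinear semigroups,* in Analysis of Nonlinear Problems, R.I.M.S., Kyoto University, 1975.

[9] H. Brézis and A. Pazy: *Convergence and approximation of semigroups of nonlinear operators in Banach spaces,* J. Funct. Anal. **9** (1972), 63–74.

[10] H. Brézis and W.A. Strauss: *Semi-linear second-order elliptic equations in $L^1$,* J. Math. Soc. Japan **25** (1973), 565–590.

[11] C. Castaing and M. Valadier: Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer, Berlin, 1977.

[12] L. Cesari: Optimization: Theory and Applications, Springer, New York, 1983.

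[13] M.G. Crandall: *The semigroup approach to first order quasilinear equations in several space variables,* Israel J. Math. **12** (1972), 108–132.

[14] M.G. Crandall and T.M. Liggett: *Generation of semi-groups of nonlinear transformations on general Banach spaces,* Amer. J. Math. **93** (1971), 265–298.

[15] J. Diestel, W.M. Ruess and W. Schachermayer: *On weak compactness in $L^1(\mu,X)$,* Proc. Amer. Math. Soc. **118** (1993), 447–453.

[16] A. Fiacca, N.S. Papageorgiou and F. Papalini: *On the existence of optimal controls for nonlinear infinite dimensional systems,* Czechoslovak Math. J. **48** (1998), 291–312.

[17] F. Hiai and H. Umegaki: *Integrals, conditional expectations, and martingales of multivalued functions,* J. Multivariate Anal. **7** (1977), 149–182.

[18] N. Hirano: *Local existence theorems for nonlinear differential equations,* SIAM J. Math. Anal. **14** (1983), 117–125.

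[19] A. Jourani and M. Torres-Valdebenito: *Maximal monotone differential inclusions with Volterra and one-sided Lipschitz perturbations under nonlocal initial conditions and applications,* arXiv:2609.27414.

[20] J.-L. Lions: Optimal Control of Systems Governed by Partial Differential Equations, Springer, Berlin, 1971.

[21] R. Lyons: *Seventy years of Rajchman measures,* J. Fourier Anal. Appl., Kahane Special Issue (1995), 363–377.

[22] S. Migórski: *Optimal control of history-dependent evolution inclusions with applications to frictional contact,* J. Optim. Theory Appl. **185** (2020), 574–596.

[23] E. Mitidieri and I.I. Vrabie: *Nonlinear integrodifferential equations in a Banach space,* Rend. Istit. Mat. Univ. Trieste **20** (1988), 283–299.

[24] N.S. Papageorgiou: *Nonlinear Volterra integrodifferential evolution inclusions and optimal control,* Kodai Math. J. **14** (1991), 254–280.

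[25] E.C. Titchmarsh: *The zeros of certain integral functions,* Proc. London Math. Soc. (2) **25** (1926), 283–302.

[26] I.I. Vrabie: Compactness Methods for Nonlinear Evolutions, second edition, Longman, Harlow, 1995.

[27] J. Warga: Optimal Control of Differential and Functional Equations, Academic Press, New York, 1972.
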